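# Unlabeled Data Saves a Factor of 1/ε in Efficient Agnostic Learning, and No More

Claude

*Autonomous unpublished manuscript*

## Abstract

When computation is free, unlabeled data does not lower the worst-case number of labels needed to learn a VC class. Ghai and Singh (2025) nevertheless used it to bring efficient agnostic boosting from $\varepsilon^{-3}$ labels down to $\varepsilon^{-2}$. Their result compares particular algorithms. It does not tell us whether unlabeled data can ever help the *best* efficient learner for a class.

We show that it can, and we determine by how much. Assuming that noisy 3-XOR is pseudorandom, we construct a class of VC dimension $\Theta(V)$ that is learnable in polynomial time, under every distribution, from $O(V/\varepsilon^2)$ labeled and $O(V/\varepsilon^3)$ unlabeled examples. Without unlabeled data, every polynomial-time learner needs $\Omega(V/\varepsilon^3)$ labels. A general reduction shows that no larger gap is possible, and the two bounds match along the whole trade-off between unlabeled data and error. For real-valued classes we obtain a factor-$1/\varepsilon$ gap with no computational assumption.

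## 1 Introduction

The statistical cost of agnostic classification is classical. Empirical Risk Minimization (ERM) learns a class of VC dimension $V$ to excess error $\varepsilon$ from $O(V/\varepsilon^2)$ examples. The matching lower bound uses one fixed feature distribution, so it survives any amount of unlabeled data. ERM is often intractable, however, and an efficient learner may need more examples.

Agnostic boosting illustrates the difficulty. The efficient booster of Kalai and Kanade (2009) uses on the order of $\varepsilon^{-4}$ labels, and that of Ghai and Singh (2024) uses $\varepsilon^{-3}$. Ghai and Singh (2025) reached the ERM rate with a potential whose nonlinear part can be estimated without labels. Their algorithm uses about $\varepsilon^{-2}$ labeled and $\varepsilon^{-3}$ unlabeled examples, and assumes no relation between features and labels. This suggests that unlabeled data is a computational resource. *Can it lower the worst-case label complexity of the best efficient learner for a class, and if so, by how much?*

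In the realizable case it cannot. A learner can simulate unlabeled data by resampling its own training set, at the cost of a constant factor in the error (Asilis et al., 2025; see Section 4).

In the agnostic case we show that it can. Moreover, the exponents of Ghai and Singh are extremal. Whenever $\varepsilon^{-2}$ labels suffice for an efficient learner, so do $\varepsilon^{-3}$ examples in total, and there is a class for which that many are necessary.

### 1.1 Overview of contributions and techniques

**A separation for efficient learners.** Our main result, Theorem 3.1, gives one class whose efficient label complexity is $\Theta(V/\varepsilon^2)$ with unlabeled data and $\Theta(V/\varepsilon^3)$ without it. This holds for all $\varepsilon$ from a constant down to an inverse polynomial.

A first attempt is to put a share of a secret in every feature vector, so that enough unlabeled examples reveal the target. But a distribution-free learner must also handle distributions whose support contains too few shares. We overcome this in three steps.

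1. Suppose the hidden part of a hypothesis has amplitude $\varepsilon$. A learner that has seen an $\varepsilon$ fraction of the support earns as much by repeating the labels it saw. So either the support is large and reveals the secret, or it is small and memorization makes up for the secret.
2. Boolean hypotheses have amplitude one. We use the carry in modular addition to write a Boolean function as an easily learned sum plus a hidden term of amplitude $\varepsilon$.
3. The gains from learning the sum and from memorizing need not add up. We arrange that any labeling correlated with the sum also reveals the hidden term, so only one of the two gains is ever needed.

**The exact trade-off.** Suppose a learner has error $\varepsilon$ given $n$ labels and any amount of unlabeled data. Theorem 4.1 converts it into one with error $O(\varepsilon+\sqrt{\varepsilon n/N})$ that uses $N\ge n$ examples in total. Theorem 4.2 shows that this is tight. In particular, withdrawing the unlabeled data can raise the error from $\varepsilon$ to order $\sqrt\varepsilon$, and no further.

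**Covariate shift.** The saving persists when the unlabeled data comes from a distribution that only dominates the true marginal. For our class we determine, up to constants, all feasible pairs of sample sizes.

**Applications.** We reduce the unlabeled data used by the Ghai–Singh booster, and we prove an unconditional separation for the absolute loss.

### 1.2 Related work

Ben-David et al. (2008) and Göpfert et al. (2019) study the statistical limits of unlabeled data. It can help under compatibility assumptions (Balcan and Blum, 2010), or when learners are compared one marginal at a time (Darnstädt et al., 2013; Golovnev et al., 2019; Dughmi and Pour, 2026). We take the worst case over all distributions on both sides of the comparison, and know of no earlier separation in that setting. For boosting, da Cunha et al. (2025, 2026) attain nearly optimal sample size without unlabeled data, in time that is exponential in some parameters.

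Gaps between statistical and efficient sample complexity go back to Decatur et al. (1999) and Servedio (2000), from whom we take the idea of spreading a secret across examples. Daniely et al. (2013) derive such gaps from random constraint satisfaction. Our third step is in the spirit of fuzzy commitments (Juels and Wattenberg, 1999). The resampling in Section 4 is that of the reduction from transductive to PAC learning (Asilis et al., 2024; Dughmi et al., 2024), which also loses a factor $1/\varepsilon$. We combine it with label randomization to obtain the full trade-off.

## 2 Problem setting

Let $\mathcal D$ be a distribution on $\mathcal X\times\{\pm1\}$ with feature marginal $\mathcal D_{\mathcal X}$. For $f:\mathcal X\to[-1,1]$, write $\mathrm{corr}_{\mathcal D}(f)=\mathbb E[yf(x)]$. Replacing $f$ by $\mathrm{sign}(f-t)$, with $t$ uniform in $[-1,1]$, gives a classifier with the same expected correlation. We therefore allow real-valued outputs.

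**Definition 2.1.** The *excess error* on $\mathcal D$ of a learner for $\mathcal H$ with output $\bar h$ is
$$\sup_{h\in\mathcal H}\mathrm{corr}_{\mathcal D}(h)-\mathbb E\,\mathrm{corr}_{\mathcal D}(\bar h).$$
An *$(n,U,\varepsilon)$-learner* draws $n$ examples from $\mathcal D$ and $U$ from $\mathcal D_{\mathcal X}$, and has excess error at most $\varepsilon$ on every $\mathcal D$.

Classes are indexed by a size parameter $d$, which we take to be large. A learner is *efficient* if it runs in time $\mathrm{poly}(d)$ and outputs a circuit. It may be improper.

Our hardness assumption is the sparse version of learning parity with noise (see Feige, 2002; Alekhnovich, 2003; Applebaum et al., 2010). A *triple* always means a uniformly random ordered triple of distinct elements of $[d]$.

**Assumption 2.2 (Noisy 3-XOR).** There is $c_0>0$ such that the following holds whenever $m\le d^{1+c_0}$ and $d^{-c_0}\le\eta\le1/2$. Draw a uniform $a\in\{0,1\}^d$ and $m$ independent triples. Attach to each triple $(i,i',i'')$ the bit $a_i\oplus a_{i'}\oplus a_{i''}$, flipped independently with probability $\eta$. Given the triples, no polynomial-size circuit family distinguishes these bits from uniform bits with advantage above $d^{-c_0}$, for large $d$. We also assume one-way functions secure against polynomial-size circuits.

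We use two standard tools.

- *Secret sharing* (Shamir, 1979). For $t<M$, a string can be split efficiently into $M$ shares, so that any $t+1$ shares recover it efficiently and any $t$ are independent of it.
- *Commitments* (Naor, 1991; Håstad et al., 1999). Given a public random string, one-way functions yield computationally hiding commitments with efficiently verifiable openings. For all but a negligible fraction of public strings the scheme is *binding*: no commitment opens to two different messages.

## 3 The construction and the main result

**Notation.** For $q=2^k$, we identify $\mathbb Z_q$ with $\{0,\dots,q-1\}$ and with $k$-bit words. We write $\oplus$ for bitwise XOR. For $I\subseteq[k]$, let $\chi_I(z)\in\{\pm1\}$ be the parity character of the bits of $z$ in $I$. A *noise word* consists of $k$ independent Bernoulli$(\eta)$ bits. We set $\mathrm{sign}(0)=1$.

**The carry identity.** For $z\in\mathbb Z_q$ and $s\in\{\pm1\}$, put
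$$\zeta(z)=\frac{2z-q+1}{q},\qquad w(s)=q-\frac{3+s}{2}.$$
The function $\zeta$ has mean zero and $|\zeta|<1$. Suppose that $z_1+z_2+z_3\equiv w(s)\pmod q$. Let $h=1$ if $z_1+z_2>w(s)$ as integers, and $h=-1$ otherwise. The integer $z_1+z_2+z_3$ is at most $3q-3<w(s)+2q$. It therefore equals $w(s)+q$ when $h=1$ and $w(s)$ when $h=-1$. In both cases,
$$h=\zeta(z_1)+\zeta(z_2)+\zeta(z_3)+\frac sq. \tag{1}$$
If $z_1,z_2$ are independent and uniform, their integer sum is symmetric about $q-1$. It equals $q-1$ with probability $1/q$, and then $h=s$. Hence $\mathbb E[sh]=1/q$.

**Parameters.** Let $c>0$ be a small constant. Let $\xi$ be the power of two in $(d^{-2c}/2,\,d^{-2c}]$, and put $V=d\log_2(1/\xi)$. A *scale* is a pair $(q,N)$ with $q=2^k\in[16,1/\xi]$ and $V\le N\le V/\xi^3$. Note that $q^d\le2^V$. For each scale, set
$$M=100qN,\quad \eta=\frac{\xi d}{10M},\quad \beta=\Big(\frac{\xi V}{23qM}\Big)^2,\quad R=\Big\lceil\frac{32}{\beta^6}\ln\frac{100M}{V}\Big\rceil .$$
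The quantities $M/V$, $1/\eta$, $1/\beta$ and $R$ are at most $\xi^{-O(1)}$. We can thus fix $c$ so that $m=qMR$ and $\eta$ are in the range of Assumption 2.2, $\beta^3\ge12/d$, and $kd^{-c_0}+V^{-1/2}=o(\xi)$.

**The hypotheses.** A random *key* $\kappa$ of scale $(q,N)$ consists of the following. All triples and noise words are independent.

1. *Secrets.* Uniform $a\in\mathbb Z_q^d$ and $s\in\{\pm1\}^M$.
2. *Equations.* For each $j\in[M]$, a triple $(i_{j1},i_{j2},i_{j3})$, a noise word $e_j$, uniform offsets $b_{j1},b_{j2}\in\mathbb Z_q$, and, with arithmetic modulo $q$,
$$b_{j3}=w(s_j)-b_{j1}-b_{j2}-\big((a_{i_{j1}}+a_{i_{j2}}+a_{i_{j3}})\oplus e_j\big).$$
3. *Locks.* For each $j\in[M]$ and nonempty $I\subseteq[k]$, a list of $R$ triples. Each triple $(i,i',i'')$ has its own noise word $e$ and carries the sign $\sigma=s_j\,\chi_I(a_i\oplus a_{i'}\oplus a_{i''}\oplus e)$.
4. *Shares.* A splitting of $s$ into $M$ shares with $t=2N$, a public string, and a commitment to each share together with its opening $o_j$.

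The *header* $P$ of the key lists the scale, triples, offsets, signs, public string and commitments. The *block* of $P$ is the set of strings $(P,j,o)$ in which $o$ opens the $j$-th commitment. We call $j$ the *index* of such a point. The domain consists of all bit strings of a suitable length $\mathrm{poly}(d)$, together with $V$ *spare points*.

Let $z_{j\ell}=(a_{i_{j\ell}}+b_{j\ell})\bmod q$. Define $h_j=1$ if $z_{j1}+z_{j2}>w(s_j)$ and $h_j=-1$ otherwise. A *hypothesis with key $\kappa$* equals $h_j$ on the points of index $j$ in its block, is arbitrary on the spare points, and equals $1$ elsewhere. It has a polynomial-size circuit.

For $a'\in\mathbb Z_q^d$, define $u_{a'}\in[-3,3]^M$ by
$$u_{a'}(j)=\sum_{\ell=1}^3\zeta\big((a'_{i_{j\ell}}+b_{j\ell})\bmod q\big).$$
By (1),
$$h_j=u_a(j)+s_j/q\qquad\text{for all } j\notin\mathcal E:=\{j:e_j\ne0\}. \tag{2}$$

**Description of the algorithm.** The learner tries to recover $s$ in two ways: from the shares in the unlabeled data, and from the labels, by a procedure Unlock given in Lemma 3.3. For each guess $s'$ it optimizes over
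$$K(s')=\Big\{u+\frac{s'}q+r\in[-1,1]^M:\ u\in\mathrm{conv}\{u_{a'}:a'\in\mathbb Z_q^d\},\ \|r\|_\infty\le5,\ \|r\|_1\le10V\Big\}.$$
This is a linear program of polynomial size, because the convex hull is a linear image of a product of $d$ simplices. The learner also builds a lookup table, in case both attempts fail.

> **Algorithm 1: Unlock or memorize**
>
> 1. Draw labeled samples $\widehat D_1,\widehat D_2,\widehat D_3$ of size $n$ each, and $U$ unlabeled examples. Start with the constant $1$ as a candidate.
> 2. For each header $P$ whose block meets $\widehat D_1$, perform steps 3–6.
> 3. Let $\hat\nu_j$ be $1/n$ times the sum of the labels in $\widehat D_1$ at index $j$ of the block. Let $T$ be the $V$ indices with the largest $|\hat\nu_j|$. Let $\omega$ be $\hat\nu$ with the coordinates in $T$ set to zero.
> 4. Let $L=\mathrm{Unlock}(P,\omega)$. If the unlabeled examples include more than $2N$ distinct indices of the block, reconstruct a string from their shares and add it to $L$.
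> 5. For each $s'\in L$ with $K(s')\neq\emptyset$, add a maximizer of $\langle\hat\nu,f\rangle$ over $K(s')$ to the candidates.
> 6. Add the following table $f$ to the candidates. For $j\in T$, let $f_j=\mathrm{sign}(\hat\nu_j)$. For $j\notin T$, let $f_j$ be the majority label at index $j$ in $\widehat D_2$, or $0$ if there is a tie or no such example.
> 7. Extend each candidate by $1$ outside its block. On each spare point, let all candidates predict the sign of the sum of its labels in $\widehat D_1$.
> 8. Output the candidate with the largest correlation on $\widehat D_3$.

### 3.1 Main result on the value of unlabeled data

**Theorem 3.1 (Main theorem).** *Under Assumption 2.2, there is a class $\mathcal H$ of polynomial-size Boolean circuits, with VC dimension between $V$ and $2V$, such that the following hold for every $\varepsilon\in[d^{-c},1/32]$.*

*(a) $\mathcal H$ has an efficient $\big(O(V/\varepsilon^2),\,O(V/\varepsilon^3),\,\varepsilon\big)$-learner.*

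*(b) Every efficient learner that draws at most $V/(4\varepsilon)^3$ examples in total has excess error above $\varepsilon$ on some distribution. On that distribution, its output trails the best hypothesis by at least $\varepsilon$ with probability at least $0.95$.*

If only constant $\varepsilon$ is of interest, the proof works with constant $\xi$. It then needs the hardness of 3-XOR only with $O(d)$ equations and constant noise.

### 3.2 Proof of the main result

We first isolate the properties of a key that the learner relies on. Let $\deg(i)$ be the number of equations in item 2 that contain $i$. For $v\in\{0,\pm1\}^d$, define $\mathrm{Dec}(I,v)\in\{\pm1\}^M$ as follows. Its $j$-th coordinate is the sign of $\sum\sigma v_iv_{i'}v_{i''}$, summed over the $R$ triples of lock $(j,I)$.

Call a key *good* if:

- (G1) $|\mathcal E|\le\xi V$.
- (G2) $\sum_i\deg(i)^2\le120M^2/d$.
- (G3) $\frac1M\sum_js_jh_j\ge0.9/q$.
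- (G4) The commitment scheme is binding for its public string.
- (G5) Whenever $I\neq\emptyset$ and $v\in\{0,\pm1\}^d$ satisfy $\sum_iv_i\chi_I(a_i)\ge\beta d$, the string $\mathrm{Dec}(I,v)$ differs from $s$ in at most $V$ places.

**Lemma 3.2.** *A random key is good with probability at least $3/4$.*

*Proof.* We have $\mathbb E|\mathcal E|\le k\eta M\le\xi V/10$. Since $\deg(i)\sim\mathrm{Bin}(M,3/d)$ and $M\ge d$, we also have $\mathbb E\sum_i\deg(i)^2\le12M^2/d$. By Markov's inequality, (G1) and (G2) each fail with probability at most $1/10$.

The variables $s_jh_j$ are independent with mean $1/q$. By Chebyshev's inequality, (G3) fails with probability at most $100q^2/M=o(1)$. Property (G4) fails with negligible probability.

For (G5), fix $a,s,I,v$ satisfying the condition. Three independent uniform indices are distinct except with probability $3/d$, and $k\eta\le1/4$. Each term of lock $(j,I)$ therefore satisfies
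$$\mathbb E[s_j\sigma v_iv_{i'}v_{i''}]\ge(1-2\eta)^{k}(\beta^3-6/d)\ge\beta^3/4 .$$
By Hoeffding's inequality, coordinate $j$ is wrong with probability at most $e^{-R\beta^6/32}\le V/(100M)$, independently over $j$. So $V$ or more coordinates are wrong with probability at most
$$\binom MV\Big(\frac V{100M}\Big)^V\le(e/100)^V.$$
There are at most $q3^d\le6^V$ pairs $(I,v)$, so (G5) fails with probability $o(1)$. ∎

The next lemma shows that well-spread labels correlated with $u_a$ reveal almost all of $s$.

**Lemma 3.3.** *There is an efficient procedure $\mathrm{Unlock}(P,\omega)$, returning at most $qd$ strings, with the following property. If the key is good, $\|\omega\|_\infty\le1/V$ and $\langle\omega,u_a\rangle\ge\xi$, then one of the strings differs from $s$ in at most $V$ places.*

*Proof.* From $P$ and $\omega$, compute the functions
$$F_i(z)=\sum_{(j,\ell):\,i_{j\ell}=i}\omega_j\,\zeta\big((z+b_{j\ell})\bmod q\big),\qquad z\in\mathbb Z_q .$$
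Each has mean zero, so its Fourier expansion over $k$-bit words is $F_i=\sum_{I\ne\emptyset}g^I_i\chi_I$. For $t\ge0$, let
$$v^{I,t}_i=\mathrm{sign}(g^I_i)\,\mathbf 1\{|g^I_i|>t\}.$$
For each $I$ there are at most $d$ distinct nonzero vectors $v^{I,t}$. The procedure returns $\mathrm{Dec}(I,v^{I,t})$ for all of them.

Since $\sum_iF_i(a_i)=\langle\omega,u_a\rangle\ge\xi$, some $I$ has $\sum_ig^I_i\chi_I(a_i)\ge\xi/q$. Also $|g_i^I|\le\deg(i)/V$, so (G2) gives $\|g^I\|_2^2\le120M^2/(dV^2)$.

Suppose that $\sum_iv^{I,t}_i\chi_I(a_i)<\beta d$ for every $t$. The vector $v^{I,t}$ has at most $\|g^I\|_2^2/t^2$ nonzero entries, and $g^I=\int_0^\infty v^{I,t}\,dt$. Hence
$$\frac\xi q\le\int_0^\infty\min\Big\{\beta d,\frac{\|g^I\|_2^2}{t^2}\Big\}\,dt=2\|g^I\|_2\sqrt{\beta d}\le\frac{22\sqrt\beta\,M}{V}<\frac\xi q .$$
This is a contradiction, so (G5) applies to some $v^{I,t}$. ∎

We also need to know what memorization earns. The following estimate is proved in Appendix A.

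**Lemma 3.4.** *Let a set $G\subseteq\mathcal X$ have probability $p$, and let $\nu=\mathbb E[y\mathbf 1\{x\in G\}]$. Among $n$ independent examples, let $f$ be the majority label of those in $G$, or $0$ if there is no majority. Then $\nu\,\mathbb Ef\ge0$, and for every real $q\ge16$,*
$$\frac{|\nu|}q-\nu\,\mathbb Ef\le\frac3{q^2}\Big(\frac1n+\sqrt{\frac pn}\Big).$$

We now analyze the algorithm. For later use, let the unlabeled examples come from any distribution $\mathcal Q$ with $\mathcal D_{\mathcal X}\le C_{\mathcal X}\mathcal Q$. The main theorem uses $C_{\mathcal X}=1$.

**Proposition 3.5.** *Let $h^*$ be a hypothesis with a good key of scale $(q,N)$, and let $V\le n\le\mathrm{poly}(d)$. For every $\mathcal D$, the output of Algorithm 1 satisfies*
$$\mathrm{corr}_{\mathcal D}(h^*)-\mathbb E\,\mathrm{corr}_{\mathcal D}(\bar h)\le O\left(\xi+\sqrt{\frac Vn}+\min\left\{\frac1q,\ \frac1{q^2}\Big(\frac Nn+\sqrt{\frac Nn}\Big)+\frac{C_{\mathcal X}N}{qU}\right\}\right).$$

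*Proof.* There are $\mathrm{poly}(d)$ candidates, so step 8 loses $O(\sqrt{\log d/n})$ in expectation. The spare points contribute at most $2\sqrt{V/n}$, by the computation given for $T$ below. We ignore both from now on, and exhibit one good candidate.

Let $p_j$ be the probability of index $j$ in the block of $h^*$, and let $\nu=\mathbb E\hat\nu$, so that $|\nu_j|\le p_j$. Put $\mu=\sum_jp_j$. If $\widehat D_1$ misses the block, we use the constant candidate. This event contributes at most $2\mu(1-\mu)^n\le2/n$.

Otherwise the block is processed, and a candidate $f$ from it trails $h^*$ by $\langle\nu,h-f\rangle$. Define
$$\Delta=\hat\nu-\nu,\qquad Z=\max_{a'}|\langle\Delta,u_{a'}\rangle|+\sqrt V\,\|\Delta\|_2 .$$
The maximum is over at most $2^V$ centered averages of $n$ independent bounded variables, and $\mathbb E\|\Delta\|_2^2\le1/n$. Therefore $\mathbb EZ=O(\sqrt{V/n})$.

**Case A:** *Some $s'\in L$ differs from $s$ in at most $V$ places.* By (2) and (G1), the vector $h-u_a-s'/q$ has at most $2V$ nonzero entries, each at most $5$ in absolute value. So $h\in K(s')$. Every $r$ allowed in $K(s')$ has $\|r\|_2\le\sqrt{50V}$, and the term $s'/q$ cancels in differences. The maximizer $f$ from step 5 thus satisfies
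$$\langle\nu,h-f\rangle\le\langle\Delta,f-h\rangle\le15Z .$$

**Case B:** *There is no such $s'$.* Since $\|\hat\nu\|_1\le1$, we have $\|\omega\|_\infty\le1/V$. Lemma 3.3 then gives $\langle\omega,u_a\rangle<\xi$. Let $A$ be the set of indices of the block seen in the unlabeled data. By (G4), $|A|\le2N$, since otherwise step 4 would recover $s$.

Write $h=u_a+s/q+r$, where $r$ is supported on $\mathcal E$ and $\|r\|_\infty\le5$. For the table $f$,
$$\langle\nu,h-f\rangle=\sum_{j\in T}\nu_j(h_j-f_j)+\sum_{j\notin T}\nu_j\big(u_a(j)+r_j\big)+\sum_{j\notin T}\Big(\frac{\nu_js_j}q-\nu_jf_j\Big).$$

On $T$ we have $\hat\nu_j(h_j-f_j)\le0$. The first sum is therefore at most $2\sum_{j\in T}|\Delta_j|\le2\sqrt V\|\Delta\|_2\le 2Z$.

The second sum equals
$$\langle\omega,u_a\rangle+\langle\omega,r\rangle-\langle\Delta,u_a\rangle+\sum_{j\in T}\Delta_ju_a(j)-\sum_{j\notin T}\Delta_jr_j .$$
By (G1) and Cauchy–Schwarz, this is at most $6\xi+8Z$.

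For the third sum, note that $\widehat D_2$ is independent of $T$, of $A$, and of which case occurs. Take the expectation over $\widehat D_2$. By the first claim of Lemma 3.4, term $j$ is at most $p_j/q$, so the sum is at most $1/q$. Using the second claim on $A$ instead, the sum is also at most
$$\frac3{q^2}\Big(\frac{2N}n+\sqrt{\frac{2N}n}\Big)+\frac1q\sum_{j\notin A}p_j .$$

It remains to bound the unseen mass. Let $A_t$ be the set of indices seen after $t$ unlabeled draws. Let $X_t$ be the $\mathcal Q$-mass of the indices outside $A_t$ if $|A_t|\le2N$, and zero otherwise. The sequence $X_t$ is nonincreasing. Moreover, $\sum_{t<U}\mathbb EX_t$ is the expected number of draws that enlarge a set of size at most $2N$, so it is at most $2N+1$. Hence
$$\mathbb E\Big[\mathbf 1\{|A|\le2N\}\sum_{j\notin A}p_j\Big]\le C_{\mathcal X}\,\mathbb EX_U\le\frac{3C_{\mathcal X}N}U .$$
Adding the contributions of the cases proves the proposition. ∎

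We turn to hardness. The first step extends Assumption 2.2 from bits to words.

**Lemma 3.6.** *Take at most $qMR$ independent triples, and fix for each an operation $\ast$, either $\oplus$ or addition modulo $q$. For uniform $a\in\mathbb Z_q^d$ and independent noise words, form the words $(a_i\ast a_{i'}\ast a_{i''})\oplus e$. Given the triples, polynomial-size circuits distinguish these from uniform words with advantage at most $kd^{-c_0}$.*

*Proof.* In hybrid $t$, the lowest $t$ bits of each word are real and the others are uniform. The next bit of a real word is the XOR of the corresponding bits of $a_i,a_{i'},a_{i''}$, a noise bit, and a carry term. The carry term depends only on the lowest $t$ bits of the entries of $a$. A reduction can sample those lower bits and their noise itself, and add the carry terms to a 3-XOR challenge. This produces hybrid $t+1$ from a real challenge and hybrid $t$ from a uniform one. ∎

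Let $\mathcal D_\kappa$ be the distribution of $\big((P,j,o_j),\,s_j\big)$ for uniform $j\in[M]$.

**Proposition 3.7.** *Fix a scale $(q,N)$. For every efficient learner given $N$ labeled examples from $\mathcal D_\kappa$, there is a good key $\kappa$ of that scale with*
$$\mathbb E\,|\mathrm{corr}_{\mathcal D_\kappa}(\bar h)|\le0.02/q .$$

*Proof.* Draw a random key and $2N$ independent uniform indices. Train on the first $N$ corresponding examples, and let $\hat c$ be the empirical correlation of $\bar h$ on the other $N$. By Jensen's inequality, $\mathbb E|\mathrm{corr}_{\mathcal D_\kappa}(\bar h)|\le\mathbb E|\hat c|$. A distinguisher can accept with probability $|\hat c|$, so we may bound $\mathbb E|\hat c|$ through indistinguishable experiments.

First, replace the commitments at all undrawn indices by commitments to zero. The indices are chosen independently of the key, so by hiding this changes $\mathbb E|\hat c|$ negligibly. At most $2N$ shares now appear in the experiment, and we may generate them independently of $s$.

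Second, $a$ now enters only through the noisy words in the equations and locks. Replace those words by uniform ones. By Lemma 3.6, this changes $\mathbb E|\hat c|$ by at most $kd^{-c_0}$.

In the resulting experiment, all feature vectors are independent of $s$. Test examples whose index occurred in training contribute at most $N/M$ to $\mathbb E|\hat c|$. At the other indices, the $s_j$ are independent uniform signs, independent of the predictions. Their contribution to $\hat c$ has second moment at most $(N+N^2/M)/N^2\le2/N$.

In the original experiment we therefore have
$$\mathbb E|\hat c|\le\frac NM+\sqrt{\frac2N}+kd^{-c_0}+d^{-\omega(1)}=\frac{0.01+o(1)}q .$$
By Lemma 3.2, conditioning on a good key multiplies this by at most $4/3$. ∎

*Proof of Theorem 3.1.* Let $\mathcal H$ consist of all hypotheses with a good key of scale $(q,q^3V)$, for $q=16,32,\dots,1/\xi$.

We first bound the VC dimension. A shattered set without spare points must admit the all-negative labeling, so it lies in one block. By (G4), the header determines $s$, and the values on the block are then determined by $a$. The set thus has at most $q^d+1\le2^V+1$ labelings, and at most $V$ points. The spare points add exactly $V$ to the dimension.

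For (a), take $n=\lceil V/\varepsilon^2\rceil$ and $U=\lceil C_{\mathcal X}V/\varepsilon^3\rceil$ in Proposition 3.5. If $q\ge1/\varepsilon$, the minimum in that bound is at most $\varepsilon$. If $q<1/\varepsilon$, it is at most
$$\frac{qV}n+\sqrt{\frac V{qn}}+\frac{C_{\mathcal X}q^2V}U\le3\varepsilon .$$
The excess error is therefore $O(\varepsilon)$. Since $\xi=o(\varepsilon)$, we may rescale $\varepsilon$ by a constant to obtain (a).

For (b), choose the power of two $q$ with $1/(4\varepsilon)<q\le1/(2\varepsilon)$. Then $N=q^3V\ge V/(4\varepsilon)^3$, so Proposition 3.7 applies even if all the learner's examples are labeled. By (G3), some hypothesis has correlation at least $0.9/q$ on $\mathcal D_\kappa$. The excess error is thus at least $0.88/q>\varepsilon$. By Markov's inequality, with probability at least $0.95$ the learner's correlation is at most $0.4/q$, which leaves a gap of at least $0.5/q\ge\varepsilon$. ∎

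## 4 The optimal trade-off for unlabeled samples

We now show that no class has a larger gap. The idea is to run a given learner on a finite pool that contains the test point. The learner may profit from memorizing the pool, which does not help on new points. Mixing the labels with noise limits this profit.

> **Algorithm 2: Learning from a finite pool**
>
> **Input:** an $(n,U,\varepsilon)$-learner $\mathcal A$, a budget $N\ge n$, and $\lambda\in(0,1]$. All random choices are fixed before the test point arrives.
>
> 1. Draw $I_1,\dots,I_n,J_1,\dots,J_U$ independently and uniformly from $\{0,\dots,N\}$.
> 2. Fill positions $1,\dots,N$ with $n$ labeled and $N-n$ unlabeled examples, so that every nonzero $I_t$ holds a labeled one.
> 3. For each $t\le n$, toss a coin with heads probability $\lambda$. If it shows heads and $I_t\ne0$, set $\tilde y_t=y_{I_t}$. Otherwise let $\tilde y_t$ be a fresh uniform sign.
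> 4. To predict at $x$, set $x_0=x$. Run $\mathcal A$ on the labeled examples $(x_{I_t},\tilde y_t)$ and the unlabeled examples $x_{J_t}$. Return the value of its output at $x$.

**Theorem 4.1.** *For any class of $[-1,1]$-valued functions, Algorithm 2 is an $(n,\,N-n,\,\varepsilon/\lambda+\lambda n/N)$-learner. It is efficient if $\mathcal A$ is efficient and $N\le\mathrm{poly}(d)$. With $\lambda=\min\{1,\sqrt{\varepsilon N/n}\}$, its excess error is at most*
$$2\max\big\{\varepsilon,\sqrt{\varepsilon n/N}\big\}.$$

*Proof.* Give hidden labels to the unlabeled examples and the test point. The pool $(x_i,y_i)_{i=0}^N$ is then an i.i.d. sample from $\mathcal D$, independent of the positions drawn in step 1.

Consider an ideal run in which step 3 also uses $y_0$ when the coin shows heads and $I_t=0$. Let $f$ be the output of $\mathcal A$ in this run. Given the pool, $\mathcal A$ receives i.i.d. labeled and unlabeled examples from a single distribution: choose $i$ uniformly, and give $x_i$ a label of mean $\lambda y_i$. Hence, for each $h\in\mathcal H$,
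$$\mathbb E\Big[\frac\lambda{N+1}\sum_{i=0}^Ny_i\big(h(x_i)-f(x_i)\big)\Big]\le\varepsilon .$$
All positions are exchangeable in the ideal run, so $\mathbb E[y_0f(x_0)]\ge\mathrm{corr}_{\mathcal D}(h)-\varepsilon/\lambda$.

The real run differs from the ideal one only if, for some $t$, we have $I_t=0$, the coin shows heads, and the fresh sign differs from $y_0$. This has probability at most $\lambda n/(2N)$, and it changes the prediction by at most $2$. ∎

Thus $n/\varepsilon$ examples in total always suffice for error $2\varepsilon$.

The same coupling recovers the realizable bound of Asilis et al. (2025). Take $\lambda=1$ and $N=n$, and condition on all $I_t$ being nonzero. This event has probability at least $1/e$. In the realizable case the excess loss is nonnegative, so conditioning multiplies it by at most $e$. In the agnostic case the excess loss can be negative on memorized points, and Section 3 exploits exactly this.

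**Theorem 4.2.** *Suppose Assumption 2.2 holds. Let $\varepsilon\in[d^{-c},1/32]$, $n=\lceil V/\varepsilon^2\rceil$ and $n\le N\le n/\varepsilon$. Some Boolean class of VC dimension $\Theta(V)$ has an efficient $(3n,\mathrm{poly}(d),O(\varepsilon))$-learner, while every efficient learner with $N$ examples in total has excess error $\Omega(\sqrt{\varepsilon n/N})$ on some distribution.*

*Proof.* Let $q$ be the least power of two that is at least $16\sqrt{N/(\varepsilon n)}$. Then $(q,N)$ is a scale. Take all hypotheses with good keys of this scale. Proposition 3.5 with $U=\lceil N/\varepsilon\rceil$ gives excess error $O(\varepsilon)$. Proposition 3.7 and (G3) give the lower bound $0.88/q$. ∎

## 5 The saving under covariate shift

Following Ghai and Singh (2025), let the unlabeled examples come from an unknown $\mathcal Q$ with $\mathcal D_{\mathcal X}\le C_{\mathcal X}\mathcal Q$. Error is still measured under $\mathcal D$.

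**Theorem 5.1.** *Let $\mathcal H$ and $\varepsilon$ be as in Theorem 3.1, and let $1\le C_{\mathcal X}\le\mathrm{poly}(d)$. Up to absolute constant factors, an efficient learner can guarantee excess error $\varepsilon$ for all such pairs $(\mathcal D,\mathcal Q)$ if and only if its sample sizes satisfy*
$$n\gtrsim\frac V{\varepsilon^2}\qquad\text{and}\qquad n+\frac U{C_{\mathcal X}}\gtrsim\frac V{\varepsilon^3}.$$

*Proof.* For sufficiency, one of the two terms in the second condition is of order at least $V/\varepsilon^3$. If it is $U/C_{\mathcal X}$, the proof of Theorem 3.1(a) applies as written. If it is $n$, use half of the labeled examples as unlabeled data.

The first condition is necessary by the VC lower bound, whose hard distributions share one marginal (Anthony and Bartlett, 1999, Chapter 5).

For the second, take the scale used in Theorem 3.1(b). Let $\mathcal Q$ return a feature vector from $\mathcal D_\kappa$ with probability $1/C_{\mathcal X}$, and a fixed spare point otherwise. If $n+U/C_{\mathcal X}\le N/2$, then by a Chernoff bound the learner can be simulated from $N$ examples of $\mathcal D_\kappa$, except with probability $e^{-\Omega(N)}$. Proposition 3.7 now applies. ∎

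## 6 Applications

### 6.1 Agnostic boosting

A $\gamma$-agnostic weak learner with base class $\mathcal B$ returns, on any distribution and with probability $1-\delta_0$, a member of $\mathcal B$ with correlation at least $\gamma\max_{h\in\mathcal H}\mathrm{corr}(h)-\varepsilon_0$. Ghai and Singh (2025, Theorem 3.1) boost it to within $2\varepsilon_0/\gamma+\varepsilon$ of the best correlation, with probability $1-\delta-O(\delta_0/\gamma^2\varepsilon^2)$. They use $n=\widetilde O(\mathrm{VC}(\mathcal B)/\gamma^2\varepsilon^2)$ labels and polynomially many unlabeled examples.

Suppose this failure probability is $O(\varepsilon)$. Our Theorem 4.1, with $\lambda=1$ and $N=\lceil n/\varepsilon\rceil$, then gives excess error $2\varepsilon_0/\gamma+O(\varepsilon)$ from the same number of labels and
$$\widetilde O\big(\mathrm{VC}(\mathcal B)/\gamma^2\varepsilon^3\big)$$
unlabeled examples. This saves a factor $1/\gamma$ over their data-reuse bound of $O(\log|\mathcal B|/\gamma^3\varepsilon^3)$. In exchange, the guarantee holds in expectation and the booster runs at prediction time.

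Our main theorem does not say that boosters need unlabeled data. It says that no efficient transformation valid for all learners can remove that data at a cost below a factor $1/\varepsilon$.

### 6.2 Real-valued hypotheses

For $h:\mathcal X\to[-1,1]$ we have $\mathrm{corr}_{\mathcal D}(h)=1-\mathbb E|y-h(x)|$, so Definition 2.1 covers the absolute loss. Here a hypothesis can have small amplitude outright, and no cryptography is needed.

**Theorem 6.1.** *Let $\varepsilon\le1/200$ and $N\ge\varepsilon^{-3}$. Some finite class of $[-1,1]$-valued functions has an $\big(O(\varepsilon N),\,O(N),\,\varepsilon\big)$-learner, while every learner with $N$ examples in total, efficient or not, has excess error at least $5\varepsilon$ on some distribution.*

The proof is in Appendix B. Asilis et al. (2025) show that in realizable learning with a bounded loss, knowing the marginal improves the worst-case expected error by at most a factor $e$. Theorem 6.1 shows that this does not extend to agnostic learning.

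## 7 Conclusion

Unlabeled data is a real resource for efficient agnostic learning, even with no assumption on the distribution. It can save a factor of order $1/\varepsilon$ in labels, and up to a constant factor in the error it never saves more. Our Boolean class is built for this purpose, and its lower bound is conditional. It remains open whether a natural class, such as halfspaces over sparse vectors, shows the same gap.

## Appendix

Appendix A proves the memorization estimate. Appendix B proves the separation for real-valued classes.

### A Proof of Lemma 3.4

The case $\nu=0$ is trivial, so by symmetry assume $\nu>0$. Put $g=\nu/p$. Let $m_t(g)$ be the expected majority of $t$ independent signs of mean $g$, with ties counted as zero. This is the total variation distance between $t$ signs of mean $g$ and $t$ signs of mean $-g$. It is nonnegative and nondecreasing in both $t$ and $g$. In particular, $\nu\,\mathbb Ef\ge0$.

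For $t=2r+1$ and $g\le t^{-1/2}$,
$$m_t'(g)=t\binom{2r}r4^{-r}(1-g^2)^r\ge t\cdot\frac1{\sqrt{2t}}\cdot\frac12 .$$
Integrating, and using $m_t\ge m_{t-1}$ for even $t$, we get $m_t(g)\ge\frac14\min\{1,g\sqrt t\}$ for all $t$.

The number of examples in $G$ is $\mathrm{Bin}(n,p)$. If $np\ge1$, it is at least $\lfloor np\rfloor\ge np/2$ with probability at least $1/2$. If $np<1$, it is positive with probability at least $np/2$, and then $m_t(g)\ge g$. With $\tau=\max\{1/n,\sqrt{p/n}\}$, both cases give
$$\nu\,\mathbb Ef\ge\tfrac1{12}\min\{\nu,\nu^2/\tau\}.$$
Finally, $\nu/q-\nu/12\le0$ and $\nu/q-\nu^2/(12\tau)\le3\tau/q^2$. ∎

### B Proof of Theorem 6.1

Let $q=1/(10\varepsilon)$, and let $\mathbb F$ be a finite field of characteristic two with $M\ge2qN$ elements. Fix a basis over $\mathbb F_2$. Write each element as $(v,s)$, where $s\in\{\pm1\}$ encodes the last bit and $v$ lists the others.

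The domain consists of all pairs $(j,v)$ with $j\in\mathbb F$. For a polynomial $\pi$ of degree at most $N$, write $\pi(j)=(v_j,s_j)$ and define
$$h_\pi(j,v)=\frac{s_j}q\,\mathbf 1\{v=v_j\}.$$
Call the support of $h_\pi$ its *curve*. Two curves meet above $j$ only if $(\pi-\pi')(j)$ takes one of two fixed values. Hence distinct curves share at most $2N$ points, and each curve supports exactly two hypotheses.

*Lower bound.* Choose $\pi$ uniformly. Let $\mathcal D$ be uniform on its curve, with labels $s_j$, so that $\mathrm{corr}_{\mathcal D}(h_\pi)=1/q$. Any $N+1$ values of $\pi$ are independent and uniform. The label at an unseen $j$ is thus independent of the training data and of $v_j$. The learner's expected correlation is at most $N/M\le1/(2q)$. For some $\pi$, its excess error is therefore at least $1/(2q)=5\varepsilon$.

*Upper bound.* Let $\mu=1/100$. The domain is finite, so finitely many unlabeled examples give an estimate $\hat p$ of the marginal whose total variation error $\rho$ has $\mathbb E\rho\le\mu$. Let $A$ be the set of points with $\hat p$-mass above $\mu^2/(4N)$, so that $|A|\le4N/\mu^2$.

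Call a curve *heavy* if its $\hat p$-mass outside $A$ is at least $\mu$. Two distinct curves overlap outside $A$ in mass at most $\mu^2/2$. If there were $2/\mu$ heavy curves, their union would have mass at least $2-\binom{2/\mu}2\mu^2/2>1$. So there are fewer than $2/\mu$.

The candidates are the hypotheses on heavy curves, together with the pointwise majority table built from $n$ labeled examples. Suppose the best hypothesis does not lie on a heavy curve. Apply the second claim of Lemma 3.4 to each point of $A$, and the first claim to all other points. In expectation, the table then trails the best hypothesis by at most
$$\frac3{q^2}\left(\frac{4N}{\mu^2n}+\sqrt{\frac{4N}{\mu^2n}}\right)+\frac{\mu+\rho}q .$$
Take $n=\lceil K\varepsilon N\rceil$ for a large absolute constant $K$. The first term is at most $\varepsilon/10$, and the second has expectation at most $\varepsilon/5$. Since $n\ge K/\varepsilon^2$, choosing among the $O(1)$ candidates with $n$ further labels loses at most $\varepsilon/10$.

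This learner has excess error at most $\varepsilon/2$ and uses $2n$ labels. Theorem 4.1, with $\lambda=1$ and a budget of $\lceil4n/\varepsilon\rceil=O(N)$ examples, gives the claimed learner. ∎
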